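\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\avec}{\mathbf{a}}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\yvec}{\mathbf{y}}
\newcommand{\zvec}{\mathbf{z}}
\newcommand{\wvec}{\mathbf{w}}
\newcommand{\fvec}{\mathbf{f}}
\newcommand{\gvec}{\mathbf{g}}

\begin{document}

\title{On a Single Construction for Both Halves of a\\
Boolean Threshold Autoencoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boolean threshold autoencoder passes each of $n$ given binary vectors of
dimension $D$ through a narrow middle layer and then reproduces it.
Melkman, Guo, Ching, Liu and Akutsu proved that seven layers always suffice,
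with $2\lceil\log\sqrt n\rceil$ middle nodes and
$(D+5)\lceil\sqrt n\rceil+D$ other hidden nodes.
We give a simpler proof of this theorem.
One four-layer network, specified by three formulas, realizes an arbitrary
mapping on $n$ binary vectors, and we use it once to encode and once to decode.
This yields the stated bound for all $n$ and $D$, with only
$\lceil\log n\rceil$ middle nodes.
We also give a short proof of the companion result that three layers do not
always suffice.
\end{abstract}

\section{Introduction}

Neural networks are widely used to find short representations of data.
In an \emph{autoencoder} \cite{hinton06} the first layers, the
\emph{encoder}, compute such a representation, and the remaining layers, the
\emph{decoder}, recover the data from it.
A basic question is how many layers and nodes are needed when the
representation is to be as short as possible and the recovery exact.

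Melkman, Guo, Ching, Liu and Akutsu \cite{melkman20} studied this question
for layered \emph{Boolean threshold networks} (BTNs).
Their main result, Theorem~22 of \cite{melkman20}, says that any $n$ distinct
vectors in $\{0,1\}^D$ are reproduced by a seven-layer BTN with
$2\lceil\log\sqrt n\rceil$ nodes in its middle layer and
$(D+5)\lceil\sqrt n\rceil+D$ nodes in its other hidden layers.
Their proof sorts the vectors along a line and writes the index of each as
two digits in base $\lceil\sqrt n\rceil$. It then joins four networks.
The first computes the digits in unary (their Theorem~12), the second
converts unary to binary, the third converts back (their Lemmas~13 and~20),
and the fourth retrieves the vector from the unary digits (their Theorem~19).
Akutsu and Melkman \cite{akutsu21} later replaced the last two networks by a
simpler decoder, which has $O(\sqrt{Dn})$ nodes when $n>D$.
That decoder expects a binary index as its input, so it still has to be
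combined with an encoder of a different design.

In this paper we show that a small change to the first of the four networks
makes the other three unnecessary.
That network locates its input within a block of consecutive vectors by a row
of comparisons. If the input is the $\ell$th vector of its block, then the
comparisons before the $\ell$th succeed, those after it fail, and the
$\ell$th is a tie. We are free to break this tie either way, and so we can
\emph{store any desired output bit as the parity of the number of successful
comparisons}. The resulting network realizes an arbitrary mapping, and
therefore serves both as encoder and as decoder.

The ingredients are known. Thresholds that depend on the block are obtained
by the telescopic sums of Minnick \cite{minnick61}.
Siu, Roychowdhury and Kailath \cite{srk91} used them to compute any symmetric
function of $m$ variables in depth three with $O(\sqrt m)$ threshold gates,
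and \cite{melkman20} applied them to sorted vectors.
Our Theorem~\ref{t:map} is a layered, multi-output variant of these
constructions. Reading off a parity by an alternating sum is also standard,
and appears in the proof of Theorem~9 of \cite{melkman20}.
Related square-root bounds for memorizing real vectors are due to
Huang \cite{huang03} for sigmoid networks, and to Vershynin
\cite{vershynin20} and Rajput et al.\ \cite{rajput21} for threshold networks
on well-separated inputs.
What we add is the tie-breaking rule, and the observation that using one
construction twice meets the exact bound of \cite{melkman20}.
None of the cited results is needed in our proofs.

Table~\ref{tbl:summary} compares the bounds.
The whole proof of the seven-layer theorem consists of the construction in
Theorem~\ref{t:map} and the count in Theorem~\ref{t:main}.
Independently of these, Theorem~\ref{t:neg} reproves the negative result of
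\cite{melkman20} on three-layer autoencoders, with vectors of dimension
$\log n+3$ in place of $\binom n2$.

\begin{table}[ht]
\centering
\small
\caption{Seven-layer autoencoders.}
\label{tbl:summary}
\smallskip
\begin{tabular}{|l|ll|}
\hline
 & middle nodes & other hidden nodes\\
\hline
Theorem 22 of \cite{melkman20} & $2\lceil\log\sqrt n\rceil$
  & $(D+5)\lceil\sqrt n\rceil+D$\\
Encoder of \cite{melkman20}, decoder of \cite{akutsu21}
  & $\lceil\log n\rceil$ & $O(\sqrt{Dn})$, for $n>D$\\
\hline
Theorem \ref{t:main} & $\lceil\log n\rceil$
  & at most $(D+5)\lceil\sqrt n\rceil+D$\\
Corollary \ref{c:small} & $\lceil\log n\rceil$
  & fewer than $4\sqrt{Dn}+4D$\\
\hline
\end{tabular}
\end{table}

\section{Problem Definitions}

We write $[P]$ for the truth value, 1 or 0, of a statement $P$.
A \emph{Boolean threshold function} has the form
$[\avec\cdot\xvec\geq\theta]$, with $\xvec$ binary and $\avec,\theta$
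integral. Its complement $[-\avec\cdot\xvec\geq 1-\theta]$ is again of this
form, as is the function $[x_j\geq1]$, which copies a node.
In a BTN, each node outside the input layer is a Boolean threshold function
of the preceding layer. The \emph{architecture} $n_1/n_2/\cdots/n_L$ records
the sizes of the $L$ layers, input and output included.

Throughout, $X_n=\{\xvec^0,\ldots,\xvec^{n-1}\}$ is a set of $n$ distinct
vectors in $\{0,1\}^D$, and logarithms are to base 2.
We assume $n\geq2$, since a single vector is reproduced by constant output
nodes whatever the hidden layers are.

\begin{definition}
Let the output layer of a BTN $\fvec$ be the input layer of a BTN $\gvec$.
The combined network is a \emph{perfect autoencoder} for $X_n$ if
$\gvec\circ\fvec$ is the identity on $X_n$.
The shared layer is its \emph{middle layer}.
\end{definition}

The middle layer has to distinguish the $n$ vectors, so it has at least
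$\lceil\log n\rceil$ nodes.

\section{How Easy is it to Realize an Arbitrary Mapping?}

This section contains the only construction that the autoencoder requires.

\begin{theorem}\label{t:map}
Let $\xvec^0,\ldots,\xvec^{n-1}\in\{0,1\}^A$ be distinct, let
$\yvec^0,\ldots,\yvec^{n-1}\in\{0,1\}^B$ be arbitrary, and let $q$ be a
positive integer. There is a BTN with architecture $A/(A+s)/qB/B$, where
$s<(n-1)/q$, that maps $\xvec^i$ to $\yvec^i$ for every $i$.
\end{theorem}

\begin{proof}
Let $t(\xvec)=x_0+2x_1+\cdots+2^{A-1}x_{A-1}$ and $t_i=t(\xvec^i)$, and
renumber so that $t_0<\cdots<t_{n-1}<2^A$.
By complementing output nodes we may assume $\yvec^0=\mathbf 0$.
Set $s=\lceil(n-1)/q\rceil-1$.
Write each index $1\leq i<n$ as $i=kq+\ell$, with \emph{block}
$0\leq k\leq s$ and \emph{position} $1\leq\ell\leq q$.

The second layer consists of a copy of $\xvec$ and the nodes
\[
u_h=[\,t(\xvec)\geq t_{hq}+1\,],\qquad h=1,\ldots,s.
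\]
Each output node $y_j$ has $q$ nodes of its own in the third layer.
To define them fix $j$, and let
\[
c_i=\begin{cases}
t_i & \text{if } y^i_j\equiv\ell \pmod 2,\\
t_i+1 & \text{otherwise,}
\end{cases}
\]
for $1\leq i<n$, with $c_i=2^A$ for $i\geq n$. Put
\begin{align*}
v_m&=\Big[\,t(\xvec)\geq c_m+\sum_{h=1}^{s}
      \big(c_{hq+m}-c_{(h-1)q+m}\big)u_h\,\Big],\qquad m=1,\ldots,q,\\
y_j&=[\,v_1-v_2+v_3-\cdots\pm v_q\geq1\,].
\end{align*}

On input $\xvec^0$ all the $u_h$ and $v_m$ are 0, and so is $y_j$.
On input $\xvec^i$ with $i=kq+\ell$, we have $u_h=1$ exactly when $h\leq k$.
The sum therefore telescopes, and $v_m=[t_i\geq c_{kq+m}]$.
Since the $t_i$ are increasing integers, $v_m=1$ for $m<\ell$ and $v_m=0$
for $m>\ell$. Moreover, $v_\ell=1$ exactly when $y^i_j\equiv\ell\pmod 2$.
Thus $(v_1,\ldots,v_q)$ is a run of 1's followed by 0's, and the length of
the run is whichever of $\ell-1$ and $\ell$ has the parity of $y^i_j$.
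Its alternating sum is this parity, so $y_j=y^i_j$.
\end{proof}

\begin{example}
Let $A=3$, $B=1$ and $q=2$. Suppose that the vectors with $t=0,2,3,5,7$ are
to be mapped to $0,0,1,1,0$. Then $s=1$ and $(c_1,c_2,c_3,c_4)=(3,4,5,7)$,
so that
\[
u_1=[t\geq4],\quad v_1=[t\geq3+2u_1],\quad v_2=[t\geq4+3u_1],\quad
y_0=[v_1-v_2\geq1].
\]
The nodes take the following values.
\begin{center}
\upshape
\begin{tabular}{|c|c|cc|c|}
\hline
$t$ & $u_1$ & $v_1$ & $v_2$ & $y_0$\\
\hline
0&0&0&0&0\\
2&0&0&0&0\\
3&0&1&0&1\\
5&1&1&0&1\\
7&1&1&1&0\\
\hline
\end{tabular}
\end{center}
\end{example}

\section{Difficulty of Decoding in One Step}

The following is Theorem~16 of \cite{melkman20}, with a smaller example.
As there, we use coordinates that equal 1 on just two vectors, but three such
coordinates are enough. The last step of the proof is the classical
summability argument of threshold logic \cite{muroga71}.

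\begin{theorem}\label{t:neg}
Let $d\geq2$, $n=2^d$ and $D=d+3$. There is a set $X_n$ such that some
two-layer BTN maps $X_n$ onto $\{0,1\}^d$, but no two-layer BTN maps
$\{0,1\}^d$ onto $X_n$. In particular, $X_n$ has no perfect autoencoder with
architecture $D/d/D$.
\end{theorem}

\begin{proof}
Let $\xvec^i$ be the $d$ binary digits of $i$, followed by $011$, $101$,
$110$ for $i=0,1,2$ respectively, and by $000$ for $i\geq3$.
Copying the first $d$ bits maps $X_n$ onto $\{0,1\}^d$.

Suppose that a two-layer BTN maps $\{0,1\}^d$ onto $X_n$, necessarily
bijectively. Among the preimages of $\xvec^0,\xvec^1,\xvec^2$ there are two,
$\zvec$ and $\zvec'$, whose numbers of 1's have the same parity.
They differ in at least two coordinates. Flipping one of these coordinates in
both gives vectors $\wvec,\wvec'\notin\{\zvec,\zvec'\}$ with
$\wvec+\wvec'=\zvec+\zvec'$.
One of the last three output nodes is 1 on $\zvec$ and $\zvec'$ only.
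Its weights $\avec$ and threshold $\theta$ satisfy
$2\theta\leq\avec\cdot(\zvec+\zvec')=\avec\cdot(\wvec+\wvec')<2\theta$,
which is impossible.
\end{proof}

\begin{remark}
Appending 0's gives examples in every larger dimension, including
$\binom n2$. The condition $d\geq2$ is necessary, because every Boolean
function of one bit is a threshold function.
\end{remark}

\section{Encoding and Decoding by the Same Construction}

We now apply Theorem~\ref{t:map} to an injection and to its inverse.

\begin{theorem}\label{t:main}
Every $X_n$ has a seven-layer perfect BTN autoencoder with
$d=\lceil\log n\rceil$ middle nodes and at most
$(D+5)\lceil\sqrt n\rceil+D$ other hidden nodes.
\end{theorem}

\begin{proof}
Choose any distinct $\zvec^0,\ldots,\zvec^{n-1}\in\{0,1\}^d$.
Use Theorem~\ref{t:map} with block length $q$ to map $\xvec^i$ to $\zvec^i$,
and with block length $q'$ to map $\zvec^i$ to $\xvec^i$.
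The result is a perfect autoencoder with architecture
\begin{equation}\label{e:arch}
D\,/\,(D+s)\,/\,qd\,/\,d\,/\,(d+s')\,/\,q'D\,/\,D,
\end{equation}
where $s<(n-1)/q$ and $s'<(n-1)/q'$.

It remains to count. Let $r=\lceil\sqrt n\rceil\geq2$, $q=\lceil r/2\rceil$
and $q'=\lfloor r/2\rfloor$. Then $q+q'=r$ and $4qq'\geq r^2-1\geq n-1$, so
$s+s'<(n-1)r/(qq')\leq4r$.
Also $d\leq D$ because $n\leq2^D$, and $d\leq r+1$ because
$n\leq r^2\leq2^{r+1}$.
The number of hidden nodes outside the middle layer is therefore
\begin{align*}
D+(s+s')+d+(qd+q'D)&\leq D+(4r-1)+(r+1)+rD\\
&=(D+5)r+D.\qedhere
\end{align*}
\end{proof}

Since $\lceil\log n\rceil\leq2\lceil\log\sqrt n\rceil$, adding unused nodes
gives precisely the sizes stated in Theorem~22 of \cite{melkman20}.
The improved order of magnitude found in \cite{akutsu21} needs only another
block length.

\begin{corollary}\label{c:small}
Every $X_n$ has a seven-layer perfect BTN autoencoder with
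$\lceil\log n\rceil$ middle nodes and fewer than $4\sqrt{Dn}+4D$ other hidden
nodes.
\end{corollary}

\begin{proof}
Take $q=q'=\lceil\sqrt{n/D}\rceil$ in (\ref{e:arch}).
Then $s,s'<\sqrt{Dn}$, $d\leq D$, and $qd\leq q'D<\sqrt{Dn}+D$.
\end{proof}

\section{Conclusion}

We have obtained the seven-layer theorem from one construction and a count
of its nodes. The proof makes no divisibility assumption on $n$, and the
middle vectors can be prescribed freely as long as they are distinct.

Treating the two halves alike has a cost if the encoder is considered alone.
With $q=\lceil\sqrt{n/d}\rceil$, Theorem~\ref{t:map} encodes with
$D+O(\sqrt{n\log n})$ hidden nodes, whereas the encoder of \cite{melkman20},
which is tailored to one particular code, has $D+3\lceil\sqrt n\rceil$.
Our weights can also be as large as $2^D$. It would be interesting to find an
equally short construction with weights polynomial in $n$ and $D$.

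\end{document}
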